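# Pure-Phase Boundary Layers in Multi-State Optimal Design Problems with a Free Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the maximization of the total energy of several stationary diffusion states, when both the domain and the arrangement of $N$ isotropic materials inside it are to be chosen. The optimal body may contain composites, and we ask whether they can reach its free boundary. For nonnegative sources, in every dimension and for an open dense set of data, we prove that the free boundary is of class $C^{1,\alpha}$ and is lined by one pure phase, outside a closed set of codimension greater than two. This phase minimizes the product of conductivity and Lagrange multiplier. If it is the best conductor, it lines the entire free boundary, and the singular set obeys the same dimension bound as for a single material. An example shows that the exceptional data must be excluded.

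## 1. Introduction

Optimal design seeks the best arrangement of given materials for a functional of the solutions of one or several state equations. Minimizing sequences usually mix the materials on ever finer scales, and homogenization restores existence by admitting the resulting composites as designs [MT, KS, Al]. For energy maximization with two phases and a constant source, composites occur in a square [GKR], and in every smooth simply connected domain with connected boundary other than a ball [Ca]. Classical optimal designs are known mainly under spherical symmetry; see [GIV] for any number of phases.

When a single material is used and the domain is the unknown, energy maximization is a Bernoulli free boundary problem. The optimal boundary is then smooth outside a small set, both for one state [AC, We, JS] and for several [CSY, MTV].

Erceg, Kunštek and Vrdoljak [EKV] optimize the domain and a two-phase mixture at the same time. They prove existence among domains with the $\varepsilon$-cone property and propose a hybrid algorithm. Their computed optimum is classical, which they attribute to radial symmetry. Their formulation raises a question about the interaction of the two unknowns: *which material lies at the free boundary, and can it be a composite?*

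In this paper we answer this question for the energy functional of their example, with any number of isotropic phases and without the cone condition. Let $\gamma_j$ be the conductivity of the $j$-th phase and $\ell_j$ the multiplier of the constraint on its amount. A flat layer of this phase, across which the temperature drops by one unit with slope $t$, costs $\gamma_jt+\ell_j/t\ge2\sqrt{\gamma_j\ell_j}$ per unit area. This suggests that the phase with the least $\gamma_j\ell_j$ expels all others from the boundary. Theorem 2.1 confirms this, away from a possible singular set, whenever that phase is unique. Theorem 2.2 shows that it is unique for an open dense set of data.

The closest regularity theorem is due to De Rosa, Neumayer and Yu [DNY]. They obtain singular sets of codimension greater than two for scalar Bernoulli problems with a uniformly convex integrand or the $p$-Dirichlet integrand. Our integrand is vectorial, only quasiconvex, and in general not explicit. Even for one state it has flat parts, so the usual maximum principle for the gradient is unavailable. The main steps are a sharp gradient bound that crosses the flat parts (Proposition 3.2), and a proof, without a monotonicity formula, that all states are proportional in every blow-up (Proposition 3.8).

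We now formulate the problem. Fix a reference domain $D\subset\mathbb R^d$, amounts $q=(q_1,\dots,q_N)$ and sources $f=(f_1,\dots,f_m)$. For a probability vector $\theta$, let $\mathcal K(\theta)$ be the closure of the set of effective conductivities of periodic mixtures with proportions $\theta$. A *design* consists of a measurable set $\Omega\subset D$ and measurable fields $\theta$ and $A\in\mathcal K(\theta)$ on $\Omega$. Its state $u=(u_1,\dots,u_m)$ is the weak solution of
$$-\operatorname{div}(A\nabla u_i)=f_i\quad\text{in }\Omega \tag{1.1}$$
in the space of $H^1_0(D)$ functions vanishing a.e. outside $\Omega$. For Lipschitz $\Omega$ this space is $H_0^1(\Omega)$. The problem reads
$$\mathcal J(\Omega,\theta,A)=-\int_\Omega f\cdot u\to\min,\qquad \int_\Omega\theta=q. \tag{1.2}$$

Section 2 states the results and reduces (1.2) to a local problem. Section 3 studies its blow-up limits, first for one state and then for several. Section 4 proves the main theorem, and Section 5 gives examples.

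## 2. Relaxation

### 2.1. Preparation

The standing assumptions are as follows.

- **(A1)** $D\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz open set.
- **(A2)** $0<\gamma_1<\dots<\gamma_N$, every $q_j$ is positive, and $\sum_jq_j<|D|$.
- **(A3)** The functions $f_i$ are Lipschitz and nonnegative, and $f\not\equiv0$.

For a matrix $\xi$ with rows $\xi_i\in\mathbb R^d$, write $A[\xi]=\sum_iA\xi_i\cdot\xi_i$. A pair $(\theta,A)$ is *classical* if it takes only the values $(\mathbf e_j,\gamma_jI)$. From homogenization theory we use the following facts [Al, Ta, Ra].

- **(H1)** The pairs $(\theta,A)$ on $D$ form a sequentially compact set for weak-$*$ convergence of $\theta$ and H-convergence of $A$. Each is a limit of classical pairs.
- **(H2)** Let $A_n$ H-converge to $A$. If $w_n\rightharpoonup w$ in $H^1_0(D)$, then $\int_GA[\nabla w]\le\liminf\int_GA_n[\nabla w_n]$ for all open $G\subset D$. For every $w$ there is such a sequence whose energies on $D$ converge to that of $w$.
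- **(H3)** Every $A\in\mathcal K(\theta)$ satisfies $(\sum_j\theta_j/\gamma_j)^{-1}I\le A\le(\sum_j\theta_j\gamma_j)I$. A simple laminate attains the lower bound in its normal direction.

Standard elliptic estimates can be found in [Gi], and facts about perimeters and capacity in [Ma, EG].

A *configuration* $X=(\Omega,\theta,A,w)$ is a design together with any $w\in H^1_0(D;\mathbb R^m)$ vanishing a.e. outside $\Omega$. Put
$$q(X)=\int_\Omega\theta,\qquad \mathcal E(X)=\int_\Omega A[\nabla w]-2f\cdot w,\qquad \mathcal I(f,q)=\inf\{\mathcal E(X):q(X)=q\}.$$
Thus $\mathcal I(f,q)$ is the value of (1.2). We call $\ell\in\mathbb R^N$ a *multiplier* for $(f,q)$ if
$$\mathcal I(f,q')\le\mathcal I(f,q)-\ell\cdot(q'-q)+o(|q'-q|).$$
The data $(f,q)$ are *tied* if, for some multiplier, $\min_j\gamma_j\ell_j$ is attained at two different indices. Multipliers form a convex set, which is nonempty by Lemma 2.4. For untied data, the minimizing index $j_*$ is therefore the same for all multipliers.

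Let $d^*$ be the least dimension in which $\int|\nabla V|^2+1_{\{V>0\}}$ has a singular homogeneous minimizer. One has $5\le d^*\le7$ [JS, DJ], and $d^*=7$ according to the preprint [OA].

**Theorem 2.1.** *Under (A1)–(A3), problem (1.2) has a solution. Suppose that the data are untied, and let $(\Omega,\theta,A)$ be any solution. After a modification on a null set, $\Omega$ is open, and $\Gamma=D\cap\partial\Omega$ has a relatively closed subset $\Sigma$ with the following properties.*

1. *$\Gamma\setminus\Sigma$ is locally a $C^{1,\alpha}$ graph. It has an open neighbourhood $O$ such that $\theta=\mathbf e_{j_*}$ and $A=\gamma_{j_*}I$ a.e. in $\Omega\cap O$.*
2. *$\Sigma=\emptyset$ if $d=2$, and $\dim_{\mathcal H}\Sigma<d-2$ if $d\ge3$.*
3. *If $j_*=N$, then one can take $O\supset\Gamma$. In this case $\Sigma=\emptyset$ for $d<d^*$, and $\dim_{\mathcal H}\Sigma\le d-d^*$ for $d\ge d^*$.*

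**Theorem 2.2.** *The untied data are open and dense among all $(f,q)$ satisfying (A2) and (A3), with the Lipschitz norm on $f$.*

**Remark 2.3.** Suppose that $\Sigma=\emptyset$, $\Omega$ is connected and $\overline\Omega\subset D$. Then $\Omega$ has the $\varepsilon$-cone property for small $\varepsilon$. For such $\varepsilon$, every solution of the cone-constrained problem of [EKV], with an entirely free Dirichlet boundary, solves (1.2), and Theorem 2.1 applies to it.

We make no regularity claim for tied data or at $\partial D$. When $j_*<N$ and $d\ge3$, we do not determine which materials can reach $\Sigma$.

### 2.2. Lagrange multipliers

We restore the volume constraints by deformations, as in [BL]. Here the deformations must act on the microstructure, so we construct them for classical designs, with uniform bounds.

**Lemma 2.4.**

1. *$\mathcal I(f,\cdot)$ is Lipschitz and semiconcave, with constants locally uniform in $(f,q)$.*
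2. *Optimal configurations exist. Each of them, $X=(\Omega,\theta,A,u)$, satisfies $u_i\ge0$ and $\Omega=\{u\ne0\}$ a.e.*
3. *For each optimal $X$ there is a multiplier with $\ell_j\ge\ell_N\ge0$ such that*
$$\mathcal E(X)+\ell\cdot q\le\mathcal E(X')+\ell\cdot q(X')+C|B|\int_B(1+|\nabla u|^2+|\nabla w'|^2) \tag{2.1}$$
*whenever $X'=(\Omega',\theta',A',w')$ agrees with $X$ outside a sufficiently small ball $B\Subset D$.*

*Proof.* **Step I.** Every configuration is a limit of classical ones, in the sense that $w_n\rightharpoonup w$, $1_{\Omega_n}\theta_n\overset{*}{\rightharpoonup}1_\Omega\theta$, and $A_n[\nabla w_n]\,dx\rightharpoonup A[\nabla w]\,dx$ as measures on $\overline D$.

Indeed, extend $(\theta,A)$ by phase $N$. Take classical pairs from (H1), and functions $\hat w_n$ with convergent energies from (H2). With $\epsilon_n=\|\hat w_n-w\|_{L^2}^{1/2}$, apply $t\mapsto\operatorname{sgn}(t)(|t|-\epsilon_n)_+$ to each component of $\hat w_n$. Call the result $w_n$ and set $\Omega_n=\Omega\cup\{w_n\ne0\}$. Then $|\Omega_n\setminus\Omega|\le\epsilon_n^2$ and $A_n[\nabla w_n]\le A_n[\nabla\hat w_n]$, so (H2) gives the claim.

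**Step II.** Let $X$ be classical, with phases $E_1,\dots,E_N$ and $E_0=D\setminus\Omega$. The constants below depend on $X$ only through a positive lower bound for all $|E_j|$ and a bound for $\|w\|_{H^1}$.

Bogovskiĭ's theorem gives fields $\hat\psi_k$, bounded in $H_0^1(D;\mathbb R^d)$, with
$$\operatorname{div}\hat\psi_k=1_{E_k}/|E_k|-1_{E_0}/|E_0|,\qquad k=1,\dots,N.$$
Lipschitz truncation [DMS] gives $CL$-Lipschitz fields $\psi_k$ that vanish on $\partial D$ and differ from $\hat\psi_k$ on a set of measure at most $C/L^2$. Hence $\|\nabla(\psi_k-\hat\psi_k)\|_{L^1}\le C/L$. Fix $L$ so that the matrix $(\int_{E_j}\operatorname{div}\psi_k)_{j,k\ge1}$ is within $1/4$ of the identity.

Let $X'$ be classical, with $w'$ bounded in $H^1$, and equal to $X$ outside a small, possibly empty, ball $B$. For small $t\in\mathbb R^N$, let $X'_t$ be its image under $\Phi_t=\mathrm{Id}+\sum t_k\psi_k$. The functions $q(X_t')$ and $\mathcal E(X_t')$ are bounded in $C^{1,1}$ with respect to $t$. For the source term this follows from (A3) and
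$$\partial_{t_k}\int f\cdot w'\circ\Phi_t^{-1}=-\int(f\circ\Phi_t)\cdot\big(\nabla w'(\nabla\Phi_t)^{-1}\psi_k\big)\det\nabla\Phi_t.$$
Define $\ell(X)$ by requiring $\mathcal E(X_t)+\ell(X)\cdot q(X_t)$ to be stationary at $t=0$. Then $|\ell(X)|\le C$. With $X'_t$ in place of $X_t$, the gradient at $t=0$ is $O(\mu)$, where $\mu=\int_B(1+|\nabla w|^2+|\nabla w'|^2)$.

For $q'$ near $q(X')$, the inverse function theorem gives $t=O(|q'-q(X')|)$ with $q(X_t')=q'$. Therefore
$$\mathcal I(f,q')\le\mathcal E(X')+\ell(X)\cdot(q(X')-q')+C\mu|q'-q(X')|+C|q'-q(X')|^2. \tag{2.2}$$
Apply this with $X'=X=X_n$ and $\mu=0$, where $q(X_n)\to q$, $\mathcal E(X_n)\to\mathcal I(f,q)$ and $\ell(X_n)\to\ell$. We obtain
$$\mathcal I(f,q')\le\mathcal I(f,q)-\ell\cdot(q'-q)+C|q'-q|^2, \tag{2.3}$$
which proves (1).

**Step III.** We have the monotonicity property
$$q_j(X)\le q_j\ \ (j<N),\quad \textstyle\sum_jq_j(X)\le\sum_jq_j\quad\Longrightarrow\quad\mathcal E(X)\ge\mathcal I(f,q). \tag{2.4}$$
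To see this, enlarge $\Omega$ by phase $N$ to the full volume and approximate by classical configurations. Then convert the surplus of phase $N$ into the missing phases. This does not increase the energy, and $\mathcal I$ is continuous. Taking $q'=q-t\mathbf e_N$ and $q'=q+t(\mathbf e_N-\mathbf e_j)$ shows that every multiplier satisfies $\ell_j\ge\ell_N\ge0$.

States are nonnegative, since taking positive parts does not increase $\mathcal E$. Extend a minimizing sequence of designs by phase $N$. By (H1) and (H2) it has a limit $(\theta,A,u)$ on $D$ with energy at most $\mathcal I(f,q)$, with $\int_D\theta_j=q_j$ for $j<N$, and with $|\{u\ne0\}|\le\sum q_j$.

If the last inequality were strict, (2.4) would apply to $u+\varphi$ for all $\varphi$ supported in a small ball. Then $u$ would solve (1.1) throughout $D$. The strong maximum principle would give $u\ne0$ everywhere in $D$, contrary to (A2). Hence equality holds, and $1_{\Omega_n}\to1_{\{u\ne0\}}$ in $L^1$. The limit thus has the prescribed amounts and is optimal. The same argument for a constant sequence completes (2).

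**Step IV.** Approximate an optimal $X$ by $X_n$ as in Step I, and fix a subsequence with $\ell(X_n)\to\ell$. In (2.1) we may assume that $w'$ is bounded in $H^1$ by a fixed constant, since otherwise the inequality is trivial. Approximate $X'$ by classical $X'_n$, and take a ball $B'\Supset B$. Use $X_n'$ in $B$, use $X_n$ outside $B'$, and fill $B'\setminus B$ with phase $N$, interpolating the two functions by a cutoff.

Their difference tends to zero in $L^2(B'\setminus B)$. The annulus therefore contributes at most $C\int_{B'\setminus B}(1+|\nabla u|^2)+o(1)$. Apply (2.2) with $q'=q$, let $n\to\infty$, and then shrink $B'$ to $B$. This gives (2.1). ∎

*Proof of Theorem 2.2.* By semiconcavity, every multiplier satisfies (2.3), with locally uniform bounds. The function $\mathcal I$ is also concave and locally Lipschitz in $f$. Hence the tied data form a closed set. For $i\ne j$, so does the set $T_{ij}$ of data having a multiplier with $\gamma_i\ell_i=\gamma_j\ell_j$. It suffices to show that $T_{ij}$ has empty interior.

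In its interior, $\mathcal I(f,\cdot)$ has derivative zero a.e. on each line of direction $\gamma_i\mathbf e_i-\gamma_j\mathbf e_j$. If the interior is nonempty, there are thus $q,q'$ with $\sum q_k\ne\sum q'_k$, and an open set of strictly positive sources, on which $\mathcal I(\cdot,q)=\mathcal I(\cdot,q')$.

A continuous concave function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set (Mazur). We may therefore choose one of these sources at which the common function is differentiable in all $C^1(\overline D)$ directions. If $u,u'$ are optimal states for $q,q'$, both $-2u$ and $-2u'$ are supergradients there. Hence $u=u'$. This contradicts Lemma 2.4(2), since the two volumes differ. ∎

### 2.3. The relaxed integrand

Fix an optimal configuration and its multiplier from Lemma 2.4(3). Define
$$Q(\xi)=\min_{\theta,\ A\in\mathcal K(\theta)}\big(A[\xi]+\ell\cdot\theta\big),\qquad J(w;B)=\int_{B\cap\{w\ne0\}}Q(\nabla w).$$
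Let $W(\xi)=\min_j(\gamma_j|\xi|^2+\ell_j)$. By the definition of $\mathcal K$, the number $Q(\xi)$ is the infimum of the mean of $W(\xi+\nabla\varphi)$ over periodic $\varphi$. Thus $Q$ is the quasiconvex envelope of $W$, as in [KS]. Put
$$p(k)=\min_j\Big(\ell_j-\frac{k^2}{\gamma_j}\Big),\qquad F(t)=\max_{k\ge0}\big(2kt+p(k)\big).$$
By (H3), for every $k\ge0$,
$$A[\xi]+\ell\cdot\theta\ge2k|\xi|+\sum_j\theta_j\big(\ell_j-k^2/\gamma_j\big). \tag{2.5}$$
Hence $F(|\xi|)\le Q(\xi)\le W(\xi)$. If $\xi$ has rank at most one, laminates and the minimax theorem give $Q(\xi)=F(|\xi|)$.

The maximizer $k(t)$ in $F(t)$ is unique, continuous and nondecreasing, and $\gamma_1t\le k(t)\le\gamma_Nt$. The convex function $F(|\xi|)$ has gradient $2\sigma(\xi)$, where $\sigma(\xi)=k(|\xi|)\xi/|\xi|$. Since $p(|\sigma|)+|\sigma|^2/\gamma_N$ is concave,
$$(\sigma(\xi)-\sigma(\zeta))\cdot(\xi-\zeta)\ge\gamma_N^{-1}|\sigma(\xi)-\sigma(\zeta)|^2. \tag{2.6}$$

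The minimizing index in $p(k)$ fails to be unique at finitely many $k>0$. We call a slope $t\ge0$ *pure* if $k(t)$ is not one of these values. The remaining slopes form finitely many compact intervals, on which $F$ is affine.

On each interval of pure slopes there is an index $j$ with $k(t)=\gamma_jt$ and $F(t)=\gamma_jt^2+\ell_j$. If $|\xi|>0$ lies in this interval, (2.5) shows that *only the pure phase $j$ attains $Q(\xi)$*. Moreover, locally uniformly for $|\xi|$ in this interval,
$$c|\zeta-\xi|^2\le Q(\zeta)-Q(\xi)-2\gamma_j\xi\cdot(\zeta-\xi)\le\gamma_j|\zeta-\xi|^2\quad\text{for all }\zeta. \tag{2.7}$$
The lower bound holds because $F(|\cdot|)$ is convex, is quadratic near $\xi$, and grows quadratically.

### 2.4. Local estimates

Write
$$\Omega_u=\{u\ne0\},\qquad v=u_1+\dots+u_m,\qquad u_{x,r}(y)=u(x+ry)/r.$$
Fix $\tau\in(0,1)$ smaller than the De Giorgi–Nash exponent $\tau_0$ for coefficients between $\gamma_1I$ and $\gamma_NI$.

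A continuous $u\in H^1_{\rm loc}(G;[0,\infty)^m)$ is an *$\omega$-minimizer* in an open set $G$ if there is a source $f$, with $f_i\ge0$ and $|f|\le\omega$, such that:

- (1.1) holds in $\Omega_u$ for a measurable pair $(\theta,A)$ attaining $Q(\nabla u)$;
- for all balls $B_r\Subset G$ and all $w\in u+H_0^1(B_r)$,
$$J(u;B_r)\le J(w;B_r)+2\int_{B_r}f\cdot(u-w)+\omega^2r^{d+2\tau}. \tag{2.8}$$

We extend $A$ by $\gamma_NI$ outside $\Omega_u$. The rescaling $u_{x,r}$ is an $\omega\max(r,r^\tau)$-minimizer. For $\omega=0$ the first condition follows from the second.

The growth estimates below follow [AC]; see [PT] for measurable coefficients.

**Lemma 2.5.** *Near each point of $D$, the optimal state is an $\omega$-minimizer for some $\omega$. Every $\omega$-minimizer is locally $C^{0,\tau}$, and for $B_r(x)\Subset G$ with $r\le1$,*
$$\sup_{B_{r/2}(x)}v\le C\big(v(x)+\Lambda r\big),\qquad\Lambda^2=\ell_N+\omega^2. \tag{2.9}$$

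*Proof.* Taking $w'=u$ in (2.1) and differentiating shows that the optimal pair attains $Q(\nabla u)$ a.e. in $\Omega$. Measurable selection then gives (2.8), with error $C|B_r|\int_{B_r}(1+|\nabla u|^2)$. We have dropped $|\nabla w|^2$ from the error, because competitors with a larger energy satisfy the inequality trivially. In particular the error is at most $Cr^d$.

Let $\bar u_B$ solve (1.1) in a ball $B$, with boundary values $u$. Using it as a competitor, with the same pair on $\Omega_u$ and phase $N$ elsewhere, gives
$$\gamma_1\int_B|\nabla(u-\bar u_B)|^2\le\ell_N|B\setminus\Omega_u|+\text{error}. \tag{2.10}$$
The right side is at most $C\Lambda^2|B|$; for the optimal state, take $\Lambda$ to be a large constant at first. Put $z=u-\bar u_{B_r(x)}$. On concentric sub-balls of radii $\rho<R$, (2.10) and the De Giorgi–Nash estimate give
$$\int_{B_\rho}|\nabla z|^2\le C(\rho/R)^{d-2+2\tau_0}\int_{B_R}|\nabla z|^2+C\Lambda^2R^d.$$
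Iteration and the Morrey and Poincaré inequalities yield $|z|+r^\tau[z]_\tau\le C\Lambda r$ in $B_{r/2}(x)$. They also yield $\int_{B_\rho}|\nabla u|^2\le C\rho^{d-2+2\tau}$ locally. The error for the optimal state is therefore $O(r^{d+2\tau})$. Finally, Harnack's inequality for $\bar u_{B_r(x)}$ gives (2.9). ∎

The next lemma is a local form of the classical partial regularity argument [Gi, Chapters 6 and 9].

**Lemma 2.6.** *Let $T$ be a compact set of pure slopes and $\eta>0$. There is $\varepsilon>0$ with the following property. If $u$ is an $\varepsilon$-minimizer without zeros in $B_1$, and $|u-b-\xi x|\le\varepsilon$ there for some $b\in\mathbb R^m$ and $|\xi|\in T$, then $|\nabla u-\xi|\le\eta$ a.e. in $B_{1/2}$.*

*Proof.* We may assume that all slopes within $2\eta$ of $T$ are pure. Let $j$ be the phase of $|\xi|$. For $|\xi'-\xi|\le\eta$ and any $b'$, put $z=u-b'-\xi'x$. By (2.7) and (2.8),
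$$\int_{B_r}|\nabla z|^2\le C\int_{B_r}|\nabla z'|^2+C\varepsilon^2r^{d+2\tau}\quad\text{for }z'\in z+H_0^1(B_r).$$
Hole filling gives Caccioppoli's inequality for $z$. Gehring's lemma then gives $\delta>0$ such that
$$r^{-d}\int_{B_{r/2}}|\nabla z|^{2+2\delta}\le C\Big(r^{-d}\int_{B_r}|\nabla z|^2+\varepsilon^2r^{2\tau}\Big)^{1+\delta}.$$
We have $\gamma_j\Delta u_i=\operatorname{div}H_i-f_i$ with $H_i=(\gamma_jI-A)\nabla u_i$. The field $H$ vanishes where $|\nabla z|\le\eta$, so $|H|\le C|\nabla z|^{1+\delta}$.

Fix a centre in $B_{1/2}$. Let $\xi_r$ be the mean of $\nabla u$ on $B_r$, and put $e(r)=r^{-d}\int_{B_r}|\nabla u-\xi_r|^2$. As long as $|\xi_r-\xi|\le\eta$, harmonic replacement in $B_{r/2}$ gives
$$e(\rho r)\le C\rho^2e(r)+C_\rho\big(e(r)^{1+\delta}+\varepsilon^2r^{2\tau}\big).$$
Caccioppoli's inequality gives $e(1/4)+|\xi_{1/4}-\xi|^2\le C\varepsilon^2$. Choose $\rho$ small, and then $\varepsilon$ small. By induction, $e(r)\le C\varepsilon^2r^{2\tau}$ and $|\xi_r-\xi|\le C\varepsilon$ for $r=\rho^i/4$. The claim follows at Lebesgue points. ∎

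**Lemma 2.7.** *The multiplier satisfies $\ell_N>0$.*

*Proof.* By (A1) and (A2), $\Gamma\ne\emptyset$. Choose a ball in $\Omega$ tangent to $\Gamma$ at a point $x_0$, and suppose that $\ell_N=0$. After rescaling, (2.9) gives $v\le C\operatorname{dist}(\cdot,\Gamma)^{1+\tau}$ near $x_0$. Apply Lemma 2.6 with $\xi=0$ to $u_{x,r}$, where $r=\operatorname{dist}(x,\Gamma)$. It shows that $|\nabla u|$ lies in the first interval of pure slopes near $x_0$. Hence $v$ is positive and superharmonic in $\Omega$ near $x_0$, and its decay contradicts Hopf's lemma. ∎

Let $\mathcal M_n$ be the class of $\frac1n$-minimizers in $B_n$ with $0\in\partial\Omega_u$. A *global minimizer* is a $0$-minimizer in $\mathbb R^d$ with nonempty free boundary. From now on, constants depend only on $d$, $m$, the conductivities and $\ell$, unless indicated otherwise.

**Lemma 2.8.** *There is $n_0$ such that every $u\in\mathcal M_{n_0}$ satisfies, for $x\in B_4$, $y\in B_3\cap\partial\Omega_u$ and $r\le1$,*
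$$c\operatorname{dist}(x,\Omega_u^c)\le v(x)\le C\operatorname{dist}(x,\Omega_u^c),\qquad\sup_{B_r(y)}v\ge cr,\qquad|B_r(y)\setminus\Omega_u|\ge cr^d.$$

*Proof.* The upper bound follows from (2.9) and scaling. Put $\delta=\operatorname{dist}(x,\Omega_u^c)>0$ and $v(x)=\epsilon\delta$. The Harnack and Caccioppoli inequalities give
$$\int_{B_{\delta/4}(x)}|\nabla u|^2+\delta^{-2}|u|^2\le C(\epsilon+\omega)^2\delta^d.$$
Cut $u$ off to zero in $B_{\delta/8}(x)$. Since $\ell_N\le Q(\xi)\le\ell_N+\gamma_N|\xi|^2$, (2.8) gives $\ell_N\le C(\epsilon+\omega)^2$. This is the lower bound.

Next, $\sup_{B_\delta(x)}v>(1+c_1)v(x)$ for a fixed $c_1>0$. Otherwise Harnack's inequality for $(1+c_1)v(x)-v$ gives $v\ge v(x)/2$ on $B_{(1-\eta)\delta}(x)$, provided $c_1$ and $\omega$ are small in terms of $\eta$. For small $\eta$ this contradicts the upper bound near the closest zero. Iterate this growth from a point of $\Omega_u$ very close to $y$. The values of $v$ increase geometrically, and each step has length at most $C$ times the current value. Hence $v$ reaches $cr$ inside $B_r(y)$.

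Consequently $v\ge cr$ on a ball of radius $cr$ in $B_{r/2}(y)$. If $|B_r(y)\setminus\Omega_u|/r^d$ were small, (2.10) would make $(u-\bar u_{B_r(y)})/r$ small in mean square. By Harnack's inequality, the sum of the components of $\bar u_{B_r(y)}$ would be at least $c'r$ throughout $B_{r/2}(y)$. This is incompatible with $v\le C|\cdot-y|$. ∎

**Lemma 2.9.** *If $u_n\in\mathcal M_n$, a subsequence converges locally uniformly and weakly in $H^1_{\rm loc}$ to a global minimizer $U$. The sets $\overline{\Omega_{u_n}}$ and $\partial\Omega_{u_n}$ converge locally in the Hausdorff sense to $\overline{\Omega_U}$ and $\partial\Omega_U$.*

*Proof.* The preceding estimates, rescaled to each fixed ball, give all the convergences. Since
$$J(w;B)=\int_B(Q(\nabla w)-\ell_N)+\ell_N|B\cap\Omega_w|$$
and $Q$ is quasiconvex, $J$ is weakly lower semicontinuous.

Let $\mu$ be a weak limit of $(1+|\nabla u_n|^2)\,dx$. Let $w=U$ outside $B_r$, where $\mu(\partial B_r)=0$. Take a cutoff $\varphi\in C_c^\infty(B_{r'})$ equal to $1$ on $B_r$, and test (2.8) with $w+(1-\varphi)(u_n-U)$. In the limit,
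$$J(U;B_r)\le J(w;B_r)+C\mu(\overline{B_{r'}}\setminus B_r).$$
Let $r'\downarrow r$. ∎

## 3. Global minimizers

Assume from now on that the data are untied. Put
$$\kappa=\min_j\sqrt{\gamma_j\ell_j},\qquad s=\kappa/\gamma_{j_*},\qquad P(t)=F(t)-tF'(t)=p(k(t)).$$
The number $\kappa$ is the zero of $p$. The absence of a tie means that $s$ is a pure slope, belonging to phase $j_*$. Thus $P>0$ on $[0,s)$ and $P<0$ on $(s,\infty)$. Also $F(t)\ge2\kappa t$.

### 3.1. A single state

In this subsection $V$ is a global minimizer for $m=1$, which we call *scalar*, and $\Omega=\Omega_V$. Then $Q=F(|\cdot|)$, and $\operatorname{div}\sigma(\nabla V)=0$ in $\Omega$.

**Lemma 3.1.** *Let $x_0\in\overline\Omega$, and let $\psi$ be smooth, with $\psi(x_0)=V(x_0)$. Suppose that $t=|\nabla\psi(x_0)|$ is positive and pure.*

1. *If $\psi\le V$ near $x_0$, then $\Delta\psi(x_0)\le0$ when $x_0\in\Omega$, and $t\le s$ when $x_0\in\partial\Omega$.*
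2. *If $V\le\psi_+$ near $x_0$, then $\Delta\psi(x_0)\ge0$ when $x_0\in\Omega$, and $t\ge s$ when $x_0\in\partial\Omega$.*

*Proof.* Let $j$ be the phase of $t$, and suppose that (1) fails. At a boundary point, replace $\psi$ by $(1-\epsilon)\psi+M\psi^2$, with $\epsilon$ small and $M$ large. In both cases we then have $\Delta\psi>0$ near $x_0$. Add a small multiple of $r^2/2-|x-x_0|^2$. The set $G=\{\psi>V\}$ in a small ball $B=B_r(x_0)$ becomes nonempty and compactly contained in $B$. By convexity,
$$J(\max(V,\psi);B)-J(V;B)\le2\gamma_j\int_G\nabla\psi\cdot\nabla(\psi-V)+\int_{G\setminus\Omega}P(|\nabla\psi|)<0,$$
a contradiction. For (2), reverse the signs of the perturbations and take $G=\{V>\psi_+\}$. Then
$$J(\min(V,\psi_+);B)-J(V;B)\le2\gamma_j\int_G\nabla\psi\cdot\nabla(\psi_+-V)-\int_{G\cap\{\psi\le0\}}P(|\nabla\psi|)<0.\qquad∎$$

We next compare $V$ with a one-dimensional profile, in the spirit of two-point gradient estimates [AX]. The pointwise equation is used only at pure slopes. The flat parts of $F$ are handled in divergence form.

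**Proposition 3.2.** *Every scalar global minimizer satisfies $|\nabla V|\le s$.*

*Proof.* **Step I.** Let $L>s$ be pure. Let $[t_1,t_2]$ be the first interval of non-pure slopes to its right, if there is one. We prove that $V$ is $L$-Lipschitz, assuming in that case that it is $t_2$-Lipschitz. Descending through the finitely many intervals then proves the proposition.

Fix $M>1/\tau$ and $\epsilon>0$, and define
$$g(t)=k(L)(1+\epsilon t)^M,\qquad\beta=g'/g,\qquad\phi(0)=0,\qquad k(\phi')=g.$$
The function $\beta$ is strictly decreasing. The function $\phi$ is convex, with $\phi(t)\ge Lt$ and $\phi(t)\ge c_\epsilon t^{M+1}$. Its derivative first jumps, from $t_1$ to $t_2$, at a point $t_*$; put $t_*=\infty$ if there is no jump. On $(0,t_*)$ the slope $\phi'$ is pure and $\phi''/\phi'=\beta$.

It suffices to prove that $w=\phi^{-1}(V)$ is $1$-Lipschitz, and then let $\epsilon\to0$. Fix $a>0$ and put
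$$\underline w(x)=\min_y\big(w(y)+|x-y|\big),\qquad G=\{w>\underline w+a\}\subset\Omega.$$
We shall show that $w\le\underline w+2a$.

**Step II.** The function $V$ is bounded on $G$. Indeed, Lemma 2.8 and the interior Hölder estimate give
$$|V(x)-V(y)|\le C\big(|x-y|+V(x)^{1-\tau}|x-y|^\tau\big).$$
Let $x\in G$ with $V(x)\ge1$, and let $y$ realize $\underline w(x)$. By concavity of $\phi^{-1}$,
$$|x-y|+a<w(x)-w(y)\le\frac{w(x)}{V(x)}\big(V(x)-V(y)\big)\le C\frac{w(x)}{V(x)^\tau}\big(|x-y|+1\big).$$
Since $w/V^\tau\to0$ as $V\to\infty$, this bounds $V(x)$.

**Step III.** Let $x\in G$ and let $y$ realize $\underline w(x)$. Then $y\ne x$, so $|\nabla\underline w|=1$ a.e. in $G$.

We claim that $0<w(y)<t_*$. If $w(y)=0$, the function $L(|x-y|-|x-\cdot|)$ touches $V$ from below at $y$, contrary to Lemma 3.1. If $w(y)\ge t_*$, then
$$V(x)-V(y)\ge t_2(w(x)-w(y))>t_2|x-y|,$$
contrary to the induction hypothesis.

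Suppose that a smooth $\chi$ touches $\underline w$ from below at $x$. Then $|\nabla\chi(x)|=1$, and $\phi(\chi(\cdot+x-y)-|x-y|)$ touches $V$ from below at $y$ with a pure slope. Lemma 3.1 gives $\Delta\chi(x)\le-\beta(w(y))\le-\beta(\underline w(x))$. Hence
$$\Delta\underline w\le-\beta(\underline w)\quad\text{in }G$$
in the viscosity sense, and therefore in distributions.

**Step IV.** Put $\Psi=\phi(\underline w+2a)$. Since $|\nabla\underline w|=1$, we have $\sigma(\nabla\Psi)=g(\underline w+2a)\nabla\underline w$ a.e. in $G$, regardless of the jumps of $\phi'$. By Steps II and III,
$$\operatorname{div}\sigma(\nabla\Psi)\le g(\underline w+2a)\big(\beta(\underline w+2a)-\beta(\underline w)\big)\le-\delta\quad\text{in }G$$
for some $\delta>0$. The function $z=(V-\Psi)_+$ is bounded, and its support lies in $G$. Subtract the equation for $V$ and test with $z\varphi^2$, where $\varphi\in C_c^\infty(\mathbb R^d)$. By (2.6) and Young's inequality,
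$$\delta\int z\varphi^2\le\gamma_N\int z^2|\nabla\varphi|^2.$$
By approximation we may take $\varphi=e^{-\lambda|x|}$. Choosing $\gamma_N\lambda^2\sup z<\delta$ gives $z=0$. As $a$ was arbitrary, $w=\underline w$. ∎

Inequality (3.1) below comes from the truncation used by Alt and Caffarelli in the plane [AC]. The passage from a gradient bound to (3.2), and the use of (3.2) with Simon's maximum principle in Lemma 3.6, appear in Bayrami's work on the scalar two-phase $p$-Bernoulli problem [Ba]. We include proofs for our setting.

**Lemma 3.3.** *For every $0\le\zeta\in C_c^\infty(\mathbb R^d)$,*
$$\int_{\{0<V\le\zeta\}}P(|\nabla V|)\le\gamma_N\int|\nabla\zeta|^2. \tag{3.1}$$
*The set $\Omega$ has locally finite perimeter. For every ball $B$ and every set $E$ of locally finite perimeter,*
$$\operatorname{Per}(E\cup\Omega;B)\le\operatorname{Per}(E;B)\quad\text{if }\Omega\setminus E\Subset B. \tag{3.2}$$

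*Proof.* Write $\sigma=\sigma(\nabla V)$. Comparison with $(V-\zeta)_+$, using the Lipschitz bound implied by (2.6), gives
$$\int_{\{0<V\le\zeta\}}F(|\nabla V|)\le-2\int_{\{V>\zeta\}}\sigma\cdot\nabla\zeta+\gamma_N\int|\nabla\zeta|^2.$$
Testing the equation with $\min(V,\zeta)$ turns the first term on the right into $2\int_{\{V\le\zeta\}}\sigma\cdot\nabla V$. This proves (3.1).

Proposition 3.2 gives $P(|\nabla V|)\ge0$ and $|\sigma|\le\kappa$. We also have $2\kappa|\nabla V|\le2\sigma\cdot\nabla V+P(|\nabla V|)$. Put $V_\epsilon=\min(V/\epsilon,1)$. For $0\le\varphi\in C_c^1$, (3.1) and the equation give
$$\kappa\int\varphi|\nabla V_\epsilon|\le\int\varphi\,\sigma\cdot\nabla V_\epsilon+O(\epsilon)=-\int V_\epsilon\,\sigma\cdot\nabla\varphi+O(\epsilon).$$
Hence $\int\varphi\,|D1_\Omega|\le\int_\Omega|\nabla\varphi|$.

Let $g$ be a mollification of $1_E$. Then $|D\max(g,1_\Omega)|=(1-g)|D1_\Omega|+1_{\Omega^c}|\nabla g|\,dx$. Apply the preceding inequality to $(1-g)\varphi$ and remove the mollification. This gives
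$$\int\varphi\,|D1_{E\cup\Omega}|\le\int\varphi\,|D1_E|+\int_{\Omega\setminus E}|\nabla\varphi|.$$
Taking $\varphi=1$ on $B$ proves (3.2). ∎

For a free boundary point $x$ of a scalar or vector function $u$, let $\operatorname{fl}(u;x,r)$ be the least $\varepsilon\ge0$ for which some unit vector $\nu$ satisfies
$$s(y\cdot\nu-\varepsilon)_+\le|u_{x,r}(y)|\le s(y\cdot\nu+\varepsilon)_+\quad\text{in }B_1.$$
The next lemma uses De Silva's linearization [DS], with half-relaxed limits in place of her Harnack inequality.

**Lemma 3.4.** *There are $\rho,\varepsilon_0\in(0,1)$ such that, for scalar global minimizers, $\operatorname{fl}(V;0,1)\le\varepsilon\le\varepsilon_0$ implies $\operatorname{fl}(V;0,\rho)\le\varepsilon/16$.*

*Proof.* Consider $V_n$ with flatness at most $\varepsilon_n\to0$ in the direction $\mathbf e_d$. On $\overline{\Omega_n}\cap B_1$ put $z_n=(V_n/s-x_d)/\varepsilon_n$, so that $|z_n|\le1$. By Lemma 2.6, $V_n$ is eventually harmonic near each compact subset of the open upper half-ball. We may therefore assume that $z_n$ converges locally uniformly there to a harmonic function. Let $z^*\ge z_*$ be the upper and lower limits of $z_n(x_n)$ over $x_n\to x$, $x_d\ge0$. Extend them evenly in $x_d$.

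We claim that $z^*$ is subharmonic. Otherwise $z^*-\chi$ has a strict local maximum at a point $\bar x$ of $\{x_d=0\}$, with $\chi$ smooth and $\Delta\chi<0$. By averaging we may take $\chi$ even in $x_d$. For small $\lambda>0$ and along a subsequence, $z_n-\chi+\lambda x_d$ has a maximum $c_n$ over $\overline{\Omega_n}\cap\overline{B_r(\bar x)}$ at a point $x_n\in B_{r/2}(\bar x)$. Put
$$\psi=s\big(x_d+\varepsilon_n(\chi-\lambda x_d+c_n)\big).$$
Then $V_n\le\psi_+$ near $x_n$, and $V_n(x_n)=\psi(x_n)$. Since $\Delta\psi<0$, Lemma 3.1 forces $x_n\in\partial\Omega_n$. Thus $|x_n\cdot\mathbf e_d|\le\varepsilon_n$, and $|\nabla\psi(x_n)|=s(1-\lambda\varepsilon_n+O(\varepsilon_n^2))<s$. This contradicts the same lemma.

Reversing the signs shows that $z_*$ is superharmonic. Here one also needs $\psi\le0$ on the zero set near $x_n$. Moving from such a zero in the direction $\mathbf e_d$, one meets $\partial\Omega_n$ within distance $3\varepsilon_n$. There $\psi\le0$, and $\partial_d\psi>0$ along the way.

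Since $z^*=z_*$ a.e., the mean value inequalities show that they coincide with an even harmonic function $z$, with $z(0)=0$. Hence $z_n-z\to0$ uniformly on $\overline{\Omega_n}\cap B_{1/2}$. Let $\nu_n$ be the unit vector along $\mathbf e_d+\varepsilon_n\nabla z(0)$. As $\partial_dz(0)=0$, for fixed $\rho<1/4$ and large $n$ we get
$$|V_n/s-x\cdot\nu_n|\le C(d)\rho^2\varepsilon_n\quad\text{on }\overline{\Omega_n}\cap B_{2\rho}.$$
The lower bound extends to the zero set in $B_\rho$ by the same vertical motion. Fixing $\rho$ with $C(d)\rho\le1/16$ proves the lemma by contradiction. ∎

### 3.2. Multiple states

**Lemma 3.5.** *Let $U$ be a global minimizer, and let $\Omega'$ be a nonempty union of components of $\Omega_U$. Then $U'=U1_{\Omega'}$ is a global minimizer. If $U'=aV$ with $|a|=1$ and $V\ge0$, then $V$ is a scalar global minimizer.*

*Proof.* Let $(\xi,\zeta)$ denote a stacked matrix. Using the smaller of the two minimizing indices gives $W(\xi,\zeta)\le W(\xi)+W(\zeta)$. The periodic formula then gives $Q(\xi,\zeta)\le Q(\xi)+Q(\zeta)$. Also, $Q(\xi)$ is a nondecreasing function of the quadratic form $\xi^T\xi$.

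For $y,y'\in[0,\infty)^m$ we have $|y-y'|^2\le|y|^2+|y'|^2$. By Kirszbraun's theorem, there is a $1$-Lipschitz map $\pi:\mathbb R^{2m}\to\mathbb R^m$ with $\pi(y,0)=\pi(0,y)=y$ for all such $y$.

Put $U''=U-U'$. If $w$ is a competitor for $U'$ in $B$, then $\pi(w,U'')$ is a competitor for $U$. Therefore
$$J(U';B)+J(U'';B)=J(U;B)\le J(\pi(w,U'');B)\le J(w;B)+J(U'';B).$$
The last assertion follows from $J(aw;B)=J(w;B)$ for scalar $w$. ∎

**Lemma 3.6.** *Let $U=a_1V_1+a_2V_2$ be a global minimizer, where $|a_i|=1$ and $V_1,V_2$ are scalar global minimizers with disjoint positivity sets $\Omega_1,\Omega_2$. Then $K=\overline{\Omega_1}\cap\overline{\Omega_2}$ is empty.*

*Proof.* **Step I.** By Lemma 2.8, every point of $K$ lies in the essential boundary of both $\Omega_i$. By Federer's theorem, both sets have density $1/2$ at $\mathcal H^{d-1}$-a.e. point of $K$. But $\{U=0\}$ has positive lower density at every point of $K$. Hence $\mathcal H^{d-1}(K)=0$. Suppose that $0\in K$. By the coarea inequality, there is a ball $B$ centred at $0$ with $\mathcal H^{d-2}(K\cap\partial B)=0$.

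**Step II.** Let $E_1$ and $E_2$ minimize the perimeter in $2B$ among sets that agree outside $B$ with $\Omega_1$ and $\Omega_2^c$, respectively. By (3.2), adding $\Omega_1$ and removing $\Omega_2$ preserves minimality. So does passing to $E_1\cap E_2$ and $E_1\cup E_2$, by submodularity. We may thus assume that
$$\Omega_1\subset E_1\subset E_2\subset\Omega_2^c.$$
Write $\partial E_i$ for the support of the perimeter measure. The set $S=B\cap\partial E_1\cap\partial E_2$ contains $0$.

Simon's strict maximum principle states that the boundaries of two nested perimeter minimizers coincide near each common interior point ([Si]; see [SWZ, Theorem 2.2]). Thus $S$ is open and closed in $B\cap\partial E_1$. It has positive area and is stationary in $B$. Removing $B\cap B_r(x)$ from $E_1$ shows that $\mathcal H^{d-1}(S\cap B_r(x))\le Cr^{d-1}$ for all $x$ and $r$.

**Step III.** Let $x\in\partial B\setminus\overline{\Omega_1}$. Cut off by a hyperplane a small cap of $B$ around $x$ whose closure misses $\overline{\Omega_1}$. If $E_1$ met this cap in positive measure, removing the cap would strictly reduce its perimeter. Hence $x\notin\partial E_1$. The same argument applies to $E_2^c$ and $\Omega_2$, so $\overline S\cap\partial B\subset K$.

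Cover $K\cap\partial B$ by finitely many small balls with $\sum r_i^{d-2}<\epsilon$; for $d=2$ this set is empty. Take a cutoff $0\le\varphi\le1$ that vanishes on these balls, equals $1$ outside their doubles, and satisfies $\int_S|\nabla\varphi|\le C\epsilon$. Stationarity for the field $\varphi(x)x$ gives $(d-1)\int_S\varphi\le C\epsilon$. Letting $\epsilon\to0$ yields $\mathcal H^{d-1}(S)=0$, a contradiction. ∎

The following estimate is a version of the box argument for the boundary Harnack principle [Ai, DSS]. It does not require connectedness.

**Lemma 3.7.** *There is $\delta>0$ with the following property. Let $u\in\mathcal M_{n_0}$ have source $f$, and let $g=b\cdot u$ with $b\in\mathbb R^m$. If $g\ge0$ in $B_1$, and $g\ge\lambda v$ in $B_1\cap\{v\ge\delta\}$ for some $\lambda\ge0$, then*
$$g\ge(\lambda/2-C\mu)v\quad\text{in }B_{1/2},\qquad\text{where }\mu=(|b|+\lambda)\|f\|_\infty.$$

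*Proof.* Put $z=\lambda v-g$ and $r_i=\frac12+\frac1i$ for $i\ge2$. Let $\lambda_i\le\lambda$ be the supremum of $z_+/v$ on $B_{r_i}\cap\{v\ge2^{-i}\}$. In $B_{r_i}$, the function $Z=(z-\lambda_iv)_+$ satisfies $Z\le C\lambda$ and $-\operatorname{div}(A\nabla Z)\le C\mu$. It vanishes outside $\{0<v<2^{-i}\}$.

By Lemma 2.8, $Z$ vanishes on a fixed fraction of a ball of radius $C2^{-i}$ around each point $x$ of that set. The weak Harnack inequality gives
$$Z(x)\le(1-c)\sup_{B_{2C2^{-i}}(x)}Z+C\mu4^{-i}$$
whenever this ball lies in $B_{r_i}$. Starting in $B_{r_{i+1}}$, we can iterate about $c2^i/i^2$ times. Hence
$$\lambda_{i+1}\le\lambda_i+C\lambda2^ie^{-c2^i/i^2}+C\mu2^{-i}.$$
For $\delta=2^{-i_0}$ we have $\lambda_{i_0}=0$. Choose $i_0$ large and sum over $i\ge i_0$. ∎

**Proposition 3.8.** *Every global minimizer has the form $aV$, where $|a|=1$ and $V$ is a scalar global minimizer.*

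*Proof.* Assume that $0\in\partial\Omega_U$. Put $v=\sum U_i$ and $h=U/v$ on $\Omega_U$, and suppose that $h$ is not constant. Let $b_1\ne b_2$ realize the diameter of the closure of its range. Then
$$g:=(vb_1-U)\cdot(b_1-b_2)\ge\tfrac12v|h-b_1|^2,\qquad\inf_{\Omega_U}g/v=0.$$
The function $g$ is a linear combination of the components of $U$. By Lemma 3.7, there are points $x_R\in B_R$ with $v(x_R)\ge\delta R$ and $(g/v)(x_R)\to0$ as $R\to\infty$.

Pass to a limit $\widetilde U$ of $U_{0,R}$. The corresponding function $\tilde g\ge0$ vanishes at a point of $\Omega_{\widetilde U}$. By the strong maximum principle it vanishes on a whole component, where $\tilde h=b_1$. Interchanging $b_1$ and $b_2$ gives another component, where $\tilde h=b_2$.

By Lemma 3.5, the restrictions of $\widetilde U$ to each of these components and to their union are global minimizers. Blow all three down once more, along a common sequence. By Lemma 2.9 the limits satisfy the hypotheses of Lemma 3.6, and both positivity sets have $0$ on their boundary. This is a contradiction. Hence $h$ is constant, and Lemma 3.5 completes the proof. ∎

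## 4. The pure-phase layer

*Proof of Theorem 2.1.* Existence and openness were proved in Lemmas 2.4 and 2.5. Let $u$ be the optimal state. For every $n$, we have $u_{x,r}\in\mathcal M_n$ for small $r$, locally uniformly in $x\in\Gamma$.

**Step I. Flatness persists.** If $u_n\to U$ as in Lemma 2.9, then
$$\operatorname{fl}(U;0,r)\le\liminf\operatorname{fl}(u_n;0,r),\qquad\limsup\operatorname{fl}(u_n;0,r/2)\le2\operatorname{fl}(U;0,r). \tag{4.1}$$
Combine this with Proposition 3.8 and Lemma 3.4. By compactness, for each $\varepsilon\in(0,\varepsilon_0]$ there is $n(\varepsilon)\ge2$ such that
$$w\in\mathcal M_{n(\varepsilon)},\quad\operatorname{fl}(w;0,1)\le\varepsilon\quad\Longrightarrow\quad\operatorname{fl}(w;0,\rho/2)\le\varepsilon/2. \tag{4.2}$$

Suppose that $w\in\mathcal M_{n(\varepsilon_0)}$ and $\operatorname{fl}(w;0,1)\le\varepsilon_0/4$. Then $\operatorname{fl}(w;y,1/2)\le\varepsilon_0$ for all $y\in B_{1/2}\cap\partial\Omega_w$. By (4.2), this bound persists along a geometric sequence of radii. The rescalings eventually enter every class $\mathcal M_n$, so (4.2) applies successively with $\varepsilon_0/2,\varepsilon_0/4,\dots$. Thus $\operatorname{fl}(w;y,r)\to0$ as $r\to0$, uniformly for these $y$.

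Let $\Sigma(w)$ be the set of free boundary points at which the flatness does not tend to zero, and put $\Sigma=\Sigma(u)$. We have shown that $\Sigma(w)$ is relatively closed, and that the flatness tends to zero locally uniformly on the rest of the free boundary.

Moreover, if $u_n\to U$ and $\Sigma(u_n)\ni x_n\to x$, then (4.1) gives $\operatorname{fl}(U;x,r)\ge\varepsilon_0/8$ for all $r$. Hence *limits of singular points are singular*.

**Step II. Singular points of global minimizers.** By Proposition 3.8 it suffices to consider a scalar $V$. We claim that
$$\int_{B_r(x)\cap\Omega_V}P(|\nabla V|)\ge cr^d\quad\text{for }x\in\Sigma(V),\ r>0. \tag{4.3}$$
Otherwise there are $V_n\to V$, all singular at $0$, for which the integral over $B_1$ tends to zero. On compact subsets of $B_1\cap\Omega_V$, Proposition 3.2 then gives $|\nabla V_n|\to s$ in measure. Hence $\sigma(\nabla V_n)-\gamma_{j_*}\nabla V_n\to0$ in $L^2$ there. It follows that $V$ is harmonic in $B_1\cap\Omega_V$, that the gradients converge strongly on these compact sets, and that $|\nabla V|=s$.

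Thus $V$ is affine on each component of $B_1\cap\Omega_V$, and each component is the intersection of $B_1$ with a half-space. Only finitely many of them meet $B_{1/2}$. By the density estimate for the zero set, exactly one has $0$ on its boundary. So $0\notin\Sigma(V)$, contrary to Step I. This proves (4.3).

Let $K\subset\Sigma(V)$ be compact, and let $0\le\chi\in C_c^\infty$ be at least $1$ near $K$. For small $r$, choose a maximal disjoint family of balls of radius $r$ centred on $K$. On these balls $V\le sr\chi$. By (3.1) and (4.3), their number is at most $Cr^{2-d}\int|\nabla\chi|^2$. Therefore
$$\mathcal H^{d-2}(K)\le C\int|\nabla\chi|^2.$$
In particular $\mathcal H^{d-2}(K)<\infty$. Such a set has zero $2$-capacity [EG, Section 4.7]; for $d=2$ use a logarithmic cutoff. The right side can thus be made arbitrarily small, and $\mathcal H^{d-2}(\Sigma(V))=0$.

If $j_*=N$, then $N$ is the only minimizing index in $p(k)$ for every $k\in[0,\kappa]$. All slopes in $[0,s]$ are then pure and belong to phase $N$. Put $J_N(w)=\int\gamma_N|\nabla w|^2+\ell_N1_{\{w\ne0\}}$. By Proposition 3.2, on each ball and for every competitor $w$,
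$$J_N(V)=J(V)\le J(w)\le J_N(w).$$
So $V$ is a classical Alt–Caffarelli minimizer. By [We], its singular set is empty for $d<d^*$ and has dimension at most $d-d^*$ otherwise.

**Step III. The size of $\Sigma$.** If no global minimizer has a singular point, Step I gives $\Sigma=\emptyset$. For the remaining cases we use Almgren's covering argument.

Let $t>0$, and suppose that $\mathcal H^t(\Sigma(U))=0$ for all global minimizers. Then there is $n>\max(2,1/t)$ with the following property. For every $w\in\mathcal M_n$, the set $\Sigma(w)\cap\overline{B_1}$ is covered by finitely many balls centred on it, with
$$r_i\le\tfrac12,\qquad\sum_ir_i^{t-1/n}\le\tfrac12.$$
Indeed, a sequence of counterexamples would converge to some $U$. Cover $\Sigma(U)\cap\overline{B_1}$ by finitely many open balls with $\sum r_i^t$ very small. By Step I they also cover the singular sets of the counterexamples for large $n$. Recentring and doubling the balls gives a contradiction.

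The rescalings of $w$ to the covering balls again belong to $\mathcal M_n$. Iteration therefore gives $\mathcal H^{t-1/n}(\Sigma)=0$. Together with Step II, this proves all assertions about the size of $\Sigma$.

**Step IV. Purity.** Let $x_0\in\Gamma\setminus\Sigma$ and $T=\{s\}$. If $j_*=N$, allow instead any $x_0\in\Gamma$, and take $T=[0,s]$. Fix $\eta>0$ so small that only phase $j_*$ attains $Q(\xi)$ when $\operatorname{dist}(|\xi|,T)\le\eta$. For $j_*=N$ this includes $\xi=0$, because then $\ell_N<\ell_j$ for $j<N$.

Suppose that there are $x_n\in\Omega$ with $x_n\to x_0$, none of which has a neighbourhood filled a.e. by phase $j_*$. Let $y_n\in\Gamma$ be closest to $x_n$, and put $r_n=|x_n-y_n|$. Along a subsequence, $u_{y_n,r_n}\to aV$ and $(x_n-y_n)/r_n\to\bar x\in\Omega_V$.

In the first case, Step I and (4.1) give $V=s(x\cdot\nu)_+$. In the second case, $V$ is harmonic in $\Omega_V$ and $|\nabla V|\le s$. In both cases $V$ is smooth near $\bar x$, with $|\nabla V(\bar x)|\in T$.

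Apply Lemma 2.6, after rescaling, on a sufficiently small fixed ball around $\bar x$. For large $n$ it gives $\operatorname{dist}(|\nabla u|,T)\le\eta$ a.e. near $x_n$. The optimal pair attains $Q(\nabla u)$, so it is the pure phase $j_*$ there. This contradiction provides the neighbourhood $O$ in assertions (1) and (3).

**Step V. Regularity.** As in [CSY, MTV], we reduce to a scalar problem through the ratio $h=u/v$. Let $y\in\Gamma$ be near $x_0\in\Gamma\setminus\Sigma$, and consider $u_{y,r}$ for small $r$. Its source is $O(r)$. By flatness, $B_1\cap\{v\ge\delta\}$ lies in $\{x\cdot\nu\ge c\delta\}$, while $B_2\cap\{x\cdot\nu>c\delta/2\}$ lies in the positivity set.

Let $h_-$ and $h_+$ be the infimum and supremum of $h_i$ in $B_2$. One of the nonnegative functions $u_i-h_-v$ and $h_+v-u_i$ is at least $(h_+-h_-)v/2$ at the point $\nu/2$. By Harnack's inequality, it is at least $(c(h_+-h_-)-Cr)v$ on $B_1\cap\{v\ge\delta\}$. Lemma 3.7 gives, in the original variables,
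$$\operatorname*{osc}_{\Omega\cap B_{r/2}(y)}h_i\le(1-c)\operatorname*{osc}_{\Omega\cap B_{2r}(y)}h_i+Cr.$$
Thus $h$ extends continuously to $\Gamma$ near $x_0$, with Hölder continuous boundary values.

Every blow-up of $v=|u|/|h|$ at $y$ is consequently of the form $(s/|h(y)|)(x\cdot\nu)_+$. Together with Step IV, this shows that near $x_0$ the function $v$ is a viscosity solution of
$$-\gamma_{j_*}\Delta v=\sum_if_i\quad\text{in }\{v>0\},\qquad|\nabla v|=s/|h|\quad\text{on }\partial\{v>0\}.$$
The source is bounded and continuous, and the boundary datum is positive and Hölder continuous. For such problems, [DS, Theorem 1.1] states that the free boundary is $C^{1,\alpha}$ near any point at which the solution is sufficiently flat at a sufficiently small scale. Step I supplies this flatness and completes the proof. ∎

## 5. Radial examples

Let $N=2$ and $m=1$, let $D$ be a ball centred at $0$, and let $f$ be radial and nonincreasing. Define $R$ by $|B_R|=q_1+q_2$, and put
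$$\mathsf k(r)=r^{1-d}\int_0^rf(t)t^{d-1}\,dt.$$
We solve (1.2) by symmetrization, as in [ALT]. For $\lambda\ge0$, let $F_\lambda$ and $p_\lambda$ be the functions of Section 2.3 for $\ell=(\lambda,0)$. Let $u^*$ be the symmetric decreasing rearrangement of the state of any admissible design. The Pólya–Szegő and Hardy–Littlewood inequalities give
$$\mathcal J+\lambda q_1\ge\int F_\lambda(|\nabla u|)-2fu\ge\int_{B_R}F_\lambda(|\nabla u^*|)-2\mathsf k|\nabla u^*|\ge\int_{B_R}p_\lambda(\mathsf k).$$

Choose $k_0$ such that $|\{\mathsf k>k_0\}|\le q_1\le|\{\mathsf k\ge k_0\}|$ in $B_R$. It is unique because $\mathsf k$ is continuous. Put $\lambda=k_0^2(1/\gamma_1-1/\gamma_2)$. Equality holds for $\Omega=B_R$, with phase $1$ on $\{\mathsf k>k_0\}$, phase $2$ on $\{\mathsf k<k_0\}$, and any laminate of concentric layers with the remaining amounts on $\{\mathsf k=k_0\}$.

Thus $\mathcal I=\max_{\lambda\ge0}\big(\int_{B_R}p_\lambda(\mathsf k)-\lambda q_1\big)$, with a unique maximizer. Differentiating in $q$ gives $\ell_2=-p_\lambda(\mathsf k(R))$ and $\ell_1=\ell_2+\lambda$. Hence $\kappa=\mathsf k(R)$, and the data are tied exactly when $\mathsf k(R)=k_0$.

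**Example 5.1.** Either phase can be selected. For constant $f$, the function $\mathsf k$ is increasing and $j_*=1$. If $f$ is supported in $B_1$, $R>1$ and $q_1$ is small, then $\mathsf k(R)<k_0$ and $j_*=2$.

**Example 5.2.** Let $f=2d-(d+1)r$ for $r\le1$ and $f=(d-1)/r$ for $r\ge1$. Then $\mathsf k=2r-r^2$ for $r\le1$ and $\mathsf k=1$ for $r\ge1$. If $R>1$ and $q_1<|B_R\setminus B_1|$, the data are tied. One optimal design fills the entire shell $B_R\setminus B_1$ with a laminate of constant, nontrivial proportions. This composite touches every point of the free boundary, so Theorem 2.1 fails without its hypothesis on ties.

Now multiply this source by $\min(1,(3-r)_+)$, and take $R>2$ and $q_1<|B_2\setminus B_1|$. The data become untied. There is still an optimal design with a composite throughout $B_2\setminus B_1$, but the pure better conductor separates it from the free boundary.
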